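# The Limits of Cost Instruments in Causal Mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogan-Hennessy (2025) identifies direct and indirect effects through a self-selected binary mediator, using an instrument for take-up costs. I determine what the best such instrument can achieve in an additively separable model, when the two treatment arms' first-stages are known only to have bounded positive slopes and overlapping ranges. Let $s\in[0,1]$ be the Hölder exponent of the marginal outcome responses, with $s=0$ meaning only that they are bounded. If people are assigned independently, the minimax error over all designs and estimators has exact order $n^{-\min\{1/2,\,(2+2s)/(5+2s)\}}$, which is $n^{-2/5}$ at $s=0$. Dependent assignment breaks this barrier. A randomly drawn, clustered menu of costs gives root-$n$ estimates in one wave for each $s>0$, and error $O(\log n/\sqrt n)$ at $s=0$. At $s=0$ no one-wave design beats order $\sqrt{\log n/n}$, although a sequential design attains root-$n$. The lower bounds slower than root-$n$ use non-monotone responses; monotone responses permit root-$n$ estimation from a fixed grid.

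---

Randomising a treatment shows whether it works, but seldom why. Does health insurance raise well-being because people see a doctor more often, or because they worry less about bills? Causal Mediation (CM) separates these indirect and direct effects. The difficulty is that people choose whether to see a doctor. Hogan-Hennessy (2025) handles this choice with an instrument that shifts take-up costs, recovering CM effects from the mediator's Marginal Treatment Effect (MTE). His estimates converge at the root-$n$ rate if the first-stage does. He warns that a slower first-stage forfeits this rate, and leaves efficiency improvements open.

This paper asks how far those estimates can be improved when the first-stage is non-parametric. I let the researcher choose the instrument's distribution as well as the estimator, so the lower bounds cover the most favourable natural experiment. I keep additive separability, and assume that take-up responds to a subsidy with bounded positive slope over a range common to both arms. The answer depends on the smoothness $s$ of the marginal responses, and on how assignments are related across people.

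| Assignment | Root-$n$ is attainable exactly when | Order of minimax error at $s=0$ |
|---|---|---|
| Independent across people | $s\ge 1/2$ | $n^{-2/5}$ |
| Dependent, in one wave | $s>0$ | between $\sqrt{\log n/n}$ and $\log n/\sqrt n$ |
| Sequential | $s\ge0$ | $n^{-1/2}$ |

The first two rows are the main results. The first covers every deterministic design and every i.i.d. instrument, including those tuned to the sample size. The second shows that, for $s<1/2$, all of them lose a power of $n$ to a design that first draws its menu of subsidies at random. That design needs no pilot study.

The model comes from the MTE literature (Heckman and Vytlacil 2005). Frölich and Huber (2017) identify CM effects with instruments, and Imai, Tingley and Yamamoto (2013) study what encouragement designs identify. Ahn and Powell (1993) and Kim and Lee (2026) obtain root-$n$ estimates in selection models with a non-parametric first-stage and a smooth control function. The latter assume a Lipschitz derivative, which corresponds to $s=1$. A recent preprint (arXiv:2612.27973) studies budgeted encouragement experiments under partial identification, with lower bounds on confidence interval length that cover random designs.

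The techniques also have precedents. The exponent $(2+2s)/(5+2s)$ has the form found by Bickel and Ritov (1988) for quadratic functionals, and my lower bounds use random local perturbations as in Birgé and Massart (1995) and Robins et al. (2009). Those arguments take the sampling law as given, whereas a designer here may pile observations on a few subsidies. The random menu adapts multilevel Monte Carlo (Heinrich 1998; Giles 2008). Randomisation is known to improve numerical integration (Bakhvalov 1959) and worst-case experimental risk (Wu 1981; Waite and Woods 2022). To my knowledge, the rates optimised over instrument designs, and the polynomial gap between independent and dependent assignment, are new for this problem.

Section 1 explains the problem in an example. Section 2 gives the framework. Section 3 finds the rate under independent assignment. Section 4 constructs the random menu and establishes its limits. Section 5 concludes.

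## 1. Cost Instruments in a Health Insurance Lottery

Consider an insurance lottery like Oregon's (Finkelstein et al. 2012), and suppose the researcher can also subsidise doctor visits. Choose one subsidy for winners and another for losers, so that half of each group visits a doctor. In a threshold selection model, the same types of people then visit in both groups. Any remaining outcome difference is a direct effect.

The researcher does not know which subsidies achieve this, and so must try many and pool nearby ones. Pooling can mislead. Suppose winners' take-up rises slowly where the outcome curve is locally high, and quickly where it is low. Winners are then over-represented on the high stretches, which looks like a direct effect of insurance. The question is whether a well-chosen instrument can rule this out.

## 2. Causal Mediation (CM) with a Designed Instrument

Person $i=1,\dots,n$ receives a treatment $Z_i\in\{0,1\}$ and a subsidy $W_i\in[0,1]$. The latent variables $(U_i,Y_i(\cdot,\cdot))$ are i.i.d., with $U_i$ uniform on $[0,1]$. The researcher observes the assignment, the binary mediator $D_i=D_i(Z_i,W_i)$, and the outcome $Y_i=Y_i(Z_i,D_i)$. There are no other covariates. Fix $B\ge4$ and $s\in[0,1]$.

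**Assumption 1 (cost instrument).** $D_i(z,w)=\mathbf 1\{U_i\le\pi_z(w)\}$, with $\pi_0\le\pi_1$. For each $z$, $\pi_z(0)\le2/5$, $\pi_z(1)\ge3/5$, and
$$\tfrac14(w'-w)\le\pi_z(w')-\pi_z(w)\le w'-w\qquad\text{for }w<w'.$$

**Assumption 2 (separability).** $\mathbb E[Y_i(z,d)\mid U_i=u]=\mu_d(z)+m_d(u)$, with $|\mu_d(z)|\le B$ and $\mathbb E[Y_i(z,d)^2]\le B$.

**Assumption 3 (smoothness).** On $[\pi_0(0),\pi_1(1)]$, the marginal responses satisfy $|m_d|\le B$ and $|m_d(u)-m_d(u')|\le2B|u-u'|^s$.

Write $\mathcal M_s$ for the populations satisfying these assumptions. At $s=0$, the shape of the MTE is unrestricted.

### 2.1 Identification of CM Effects

The target population has $Z\sim\text{Bernoulli}(q)$ and an independent subsidy $W\sim\nu$, with $q$ and $\nu$ known. The law $\nu$ may be the status quo, or the instrument's own distribution. The Average Direct and Indirect Effects are
$$\text{ADE}=\mathbb E[Y(1,D(Z,W))-Y(0,D(Z,W))],\qquad \text{AIE}=\mathbb E[Y(Z,D(1,W))-Y(Z,D(0,W))].$$
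Put $\gamma_d=\mu_d(1)-\mu_d(0)$, $\bar\pi_z=\int\pi_z\,d\nu$, and $\delta_z=\gamma_0(1-\bar\pi_z)+\gamma_1\bar\pi_z$. With ATE the average total effect, the decomposition used by Hogan-Hennessy (2025) reads
$$\text{ADE}=q\delta_1+(1-q)\delta_0,\qquad \text{AIE}=\text{ATE}-q\delta_0-(1-q)\delta_1.\tag{1}$$
Sample means estimate the ATE and $\bar\pi_z$, so the difficulty lies in $\gamma_d$.

At take-up rate $p$ in arm $z$, the mean of $Y\mathbf 1\{D=d\}$ is $G_{zd}(p)$, where
$$G_{z1}(p)=\mu_1(z)p+\int_0^pm_1,\qquad G_{z0}(p)=\mu_0(z)(1-p)+\int_p^1m_0.$$
Fix a $C^2$ distribution function $\Omega$ whose density is supported on $[2/5,3/5]$ and symmetric about $1/2$. Then
$$\gamma_d=2\{G_{1d}(\tfrac12)-G_{0d}(\tfrac12)\}=2(J_{1d}-J_{0d}),\qquad J_{zd}=\int G_{zd}\,d\Omega.\tag{2}$$

### 2.2 Designs

A design is *one-wave* if $(Z_i,W_i)_{i\le n}$ has any known joint law, independent of the latent variables. It is *independent* if, in addition, the $n$ assignments are mutually independent. A design is *sequential* if each assignment may depend on earlier observations and external randomness.

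For $\tau$ equal to either the ADE or the AIE, define
$$R_n^{\rm ind}(s)=\inf_{\text{independent designs}}\ \inf_{\hat\tau}\ \sup_{\mathcal M_s}\mathbb E|\hat\tau-\tau|,$$
and likewise $R_n^{\rm wave}(s)$ and $R_n^{\rm seq}(s)$. Designs and estimators may depend on $n$ and $s$.

Every result below holds for both effects, for all large $n$, uniformly in $q$ and $\nu$. Every lower bound also holds within each of two submodels: binary outcomes $Y_i(z,d)\in\{-1,1\}$, and the additive errors $Y_i(z,d)=\mu_d(z)+U_{d,i}$ of Hogan-Hennessy (2025).

## 3. CM with Independent Assignment

If the first-stage were known, the first equality in (2) would give root-$n$ estimates even at $s=0$. An unknown first-stage changes this.

**Theorem 1.** *Under Assumptions 1–3,*
$$R_n^{\rm ind}(s)\asymp\begin{cases}n^{-(2+2s)/(5+2s)},&0\le s<1/2,\\ n^{-1/2},&1/2\le s\le1.\end{cases}$$
Proof: see Appendices A.2, A.4 and A.7.

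A design can expose the pooling problem of Section 1 by concentrating people on nearby subsidies. But it must do so in both arms at the same take-up rate, and it does not know which subsidies correspond. At each take-up rate, the proof hides a direct effect in whichever arm has fewer people.

The upper bound estimates $J_{zd}$ as an area. Fix $z,d$, and put $y(w)=G_{zd}(\pi_z(w))$ and $g(w)=\Omega(\pi_z(w))$. Then $J_{zd}=\int_0^1y\,dg$. For $I=[w,w']$, define the trapezoid
$$S(I)=\tfrac12\{y(w)+y(w')\}\{g(w')-g(w)\}.$$
Let $S_h$ be the sum of these over the partition of $[0,1]$ with mesh $h$. In particular, $S_1=\{y(0)+y(1)\}/2$.

Now split an interval $I$ into $L\ge2$ pieces of length $h$, and write $y_k,g_k$ for the values at the nodes $k=0,\dots,L$. The refinement changes the trapezoid sum by
$$T(I,h)=\tfrac12\sum_{k=0}^Ly_k(g_{k+1}-g_{k-1}),\tag{3}$$
with indices taken modulo $L+1$.

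To estimate (3), assign two groups of people in arm $z$ to each node. The groups have size $r$ at interior nodes and $Lr$ at the endpoints. Let $\hat y_k$ be the first group's mean of $Y\mathbf 1\{D=d\}$, and let $\hat g_k$ be $\Omega$ evaluated at the second group's take-up rate. Substituting these into (3) gives $\hat T(I,h,r)$, using at most $6Lr$ people. Taking $I=[0,1]$ attains the rate in Theorem 1.

Hogan-Hennessy derives his control functions from responses proportional to a centred quantile function, and so monotone. His semi-parametric estimator does not use monotonicity. The restriction is enough to remove the need for a root-$n$ first-stage.

**Proposition 1.** *Suppose Assumptions 1–3 hold with $s=0$, and each $m_d$ has total variation at most $2B$ on $[\pi_0(0),\pi_1(1)]$, as it does when monotone. Then an independent design estimates both effects with error $O(n^{-1/2})$.* Proof: see Appendix A.2.

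## 4. Solving the Design Problem via Random Menus

### 4.1 Recovering the Root-$n$ Rate

A fixed design cannot afford to measure fine detail everywhere, and the worst case lies where it does not look. A random menu measures detail in a few randomly chosen intervals, and uses them to estimate the total correction.

Given a budget parameter $N$, set $h_k=2^{-\ell_k}$, where
$$\ell_0=\lceil\tfrac13\log_2N\rceil,\qquad \ell_{k+1}=\lfloor(1+2s/3)\ell_k\rfloor+1.$$
Let $k^*$ be the first $k$ with $h_k^{1+s}\le N^{-1/2}$. In each arm, proceed as follows.

1. Estimate $S_1$ with $N$ people at each endpoint. Add $\hat T([0,1],h_0,h_0^{-2})$ to estimate $S_{h_0}$.
2. For each $k<k^*$, draw $M_k=\lceil Nh_k^{2+2s}\rceil$ intervals uniformly, with replacement, from the partition of mesh $h_k$.
3. Use fresh people to compute $\hat T(I,h_{k+1},h_{k+1}^{-2})$ on each drawn interval. For each $k$, divide their average by $h_k$ and add it to the estimate.

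The result estimates $J_{zd}$, and (1)–(2) give the CM effects. All assignments are made before any data arrive.

**Theorem 2.** *Under Assumptions 1–3, the random menu with a suitable $N$ gives*
$$R_n^{\rm wave}(s)\le C\,\frac{\min\{1/s,\ \log n\}}{\sqrt n},$$
*where $1/0=\infty$ and $C$ depends only on $B$.* Proof: see Appendix A.3.

The guarantee averages over the draw of the menu. Any single realised menu, treated as fixed, remains subject to Theorem 1.

### 4.2 The Limit of One Wave

The logarithm at $s=0$ cannot be removed entirely.

**Theorem 3.** *Under Assumptions 1–3 with $s=0$, there is $c>0$ such that $R_n^{\rm wave}(0)\ge c\sqrt{\log n/n}$.* Proof: see Appendix A.8.

The pooling problem can occur at any of order $\log n$ scales. The proof shows that each person is substantially informative about only a bounded number of them, so some scale is always under-sampled. Feedback on take-up avoids this, by the classical method of Robbins and Monro (1951).

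**Proposition 2.** *Under Assumptions 1–3, $R_n^{\rm seq}(s)\asymp n^{-1/2}$ for every $s\in[0,1]$.* Proof: see Appendix A.4.

## 5. Summary and Concluding Remarks

In the separable model with an unknown Lipschitz first-stage, root-$n$ estimation of CM effects has an exact threshold for each type of design. Independent assignment needs $s\ge1/2$, one wave needs $s>0$, and sequential assignment needs only bounded responses. Thus Hogan-Hennessy's warning about slow first-stages applies to every estimator and every independently assigned instrument precisely when $s<1/2$. A researcher who controls the subsidy can escape it, up to a logarithm, by randomising the menu.

These are worst-case rates, and I have not optimised the constants or shown gains at a particular sample size. Smoother first-stages and continuous covariates are outside the analysis. At $s=0$, a factor of $\sqrt{\log n}$ remains between Theorems 2 and 3, and I do not know whether a bounded number of waves attains root-$n$.

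## A. Supplementary Appendix

Throughout, $c$ and $C$ are positive constants that depend at most on $B$ and may change between lines.

For the upper bounds it suffices to estimate $\gamma_0$ and $\gamma_1$. Give a fixed fraction of each arm independent subsidies from $\nu$, and estimate the ATE and $\bar\pi_z$ by sample means. Substitution in (1) then has error at most $C(\sum_d\mathbb E|\hat\gamma_d-\gamma_d|+n^{-1/2})$. A design using $Cn$ people can be run with $n/C$ in place of $n$, which changes only constants.

### A.1 Estimating Areas

**Lemma 1.** *Let $I$ have length $H=Lh$, and let $o_I$ be the oscillation of $m_d$ on $\pi_z(I)$. Then*
$$\Big|\int_Iy\,dg-S(I)\Big|\le CH^2(o_I+H)\le CH^{2+s}.\tag{4}$$
*Consequently $|S_h-J_{zd}|\le Ch^{1+s}$ and $|T(I,h)|\le CH^{2+s}$. If $r\ge1/h$, then*
$$|\mathbb E\hat T-T|\le CH/r,\qquad \operatorname{Var}\hat T\le C(Hh/r+L/r^2).\tag{5}$$

*Proof.* Write $\pi_z(I)=[p,p']$, an interval of length at most $H$. Let $l$ be the chord of $G_{zd}$ over it, and $\bar l$ the chord's midpoint value. Since $l-\bar l$ integrates to zero, the difference in (4) equals
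$$\int_p^{p'}(G_{zd}-l)\,\Omega'+\int_p^{p'}(l-\bar l)\{\Omega'-\Omega'(p)\}.$$
Here $|G_{zd}-l|\le Ho_I$, $|l-\bar l|\le CH$, and $|\Omega'-\Omega'(p)|\le CH$. This proves (4), for any interval. Summing over subintervals gives its two consequences.

The variables $\hat y_k,\hat g_k$ are all independent, and $\hat y_k$ is unbiased. With group size $r_k$, both have variance at most $C/r_k$. Taylor's theorem gives $|\bar g_k-g_k|\le C/r_k\le Ch$, where $\bar g_k=\mathbb E\hat g_k$. The differences $y_{k+1}-y_{k-1}$ and $\bar g_{k+1}-\bar g_{k-1}$ are therefore $O(h)$ at interior nodes and $O(H)$ at the endpoints.

Cyclic summation by parts gives
$$\mathbb E\hat T-T=-\tfrac12\sum_k(\bar g_k-g_k)(y_{k+1}-y_{k-1})=O(H/r).$$
Expand $\hat T$ around the means $y_k,\bar g_k$; the resulting centred terms are uncorrelated. The linear terms have total variance at most $C\{Lh^2/r+H^2/(Lr)\}\le CHh/r$. The $2(L+1)$ products each have variance at most $C/r^2$. ∎

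### A.2 The Fixed Grid

*Proof of the upper bound in Theorem 1, and of Proposition 1.*

Put $s'=\min\{s,1/2\}$, $L=\lceil n^{2/(5+2s')}\rceil$, $h=1/L$ and $r=\lceil n/L\rceil$. Then $r\ge L$ for large $n$. Estimate $S_1$ with $n$ people at each endpoint, and add $\hat T([0,1],h,r)$. This uses $O(n)$ people. By Lemma 1, the error for $J_{zd}$ is at most
$$C\big(L^{-1-s'}+n^{-1/2}+L^{3/2}/n\big)\le Cn^{-(2+2s')/(5+2s')}.$$

Under Proposition 1, $\sum_Io_I\le2B$, so (4) gives $|S_h-J_{zd}|\le Ch^2$. Taking $L=\lceil n^{1/3}\rceil$ gives error $O(n^{-1/2})$. ∎

### A.3 The Random Menu

*Proof of Theorem 2.*

Step 1 uses $O(N)$ people. By (5), it estimates $S_{h_0}$ with bias $O(h_0^2)$ and variance $O(1/N)$.

Fix $k<k^*$, and write $H=h_k$ and $h=h_{k+1}$. The definition of $\ell_{k+1}$ gives
$$H^{3+2s}/8\le h^3\le H^{3+2s}.$$
Since $k<k^*$, we have $NH^{2+2s}>1$ and hence $M_k\le2NH^{2+2s}$. This level therefore uses at most $6M_kH/h^3\le96N$ people.

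On any drawn interval, (5) gives bias at most $CHh^2$ and variance at most $CHh^3\le CH^{4+2s}$. Together with $|T|\le CH^{2+s}$, this gives $\mathbb E\hat T^2\le CH^{4+2s}$. A uniform draw of $I$ satisfies $\mathbb E[T(I,h)]/H=S_h-S_H$. So level $k$ estimates $S_h-S_H$ with bias $O(h^2)$ and variance at most
$$\frac{CH^{4+2s}}{M_kH^2}\le\frac CN.$$

The levels are independent, and their targets telescope to $S_{h_{k^*}}$, which is within $CN^{-1/2}$ of $J_{zd}$. The biases sum to $O(h_0^2)=O(N^{-2/3})$. The mean squared error is thus at most $C(k^*+1)/N$, using at most $C(k^*+1)N$ people.

Finally, $\ell_k\ge\max\{\ell_0+k,\ (1+2s/3)^k\ell_0\}$, and the recursion has stopped once $\ell_k\ge3\ell_0/2$. For $N\le n$ it follows that $k^*+1\le C\Lambda$, where $\Lambda=\min\{1/s,\log n\}$. Take $N=\lfloor cn/\Lambda\rfloor$, with $c$ small enough to meet the budget. The error is $O(\Lambda/\sqrt n)$. ∎

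### A.4 Sequential Assignment

*Proof of Proposition 2.*

In arm $z$, let $w^*$ solve $\pi_z(w^*)=1/2$. Start at any $w_1\in[0,1]$, and let $w_{t+1}$ be the projection of $w_t-4(D_t-\frac12)/t$ onto $[0,1]$. By the lower slope bound, $e_t=\mathbb E(w_t-w^*)^2$ satisfies
$$e_{t+1}\le(1-2/t)e_t+4/t^2.$$
Since $e_t\le1$, induction gives $e_t\le4/t$. A further $n$ people assigned to $w_n$ estimate $G_{zd}(1/2)$ with error $O(n^{-1/2})$. Now apply (2).

For the lower bound, take $\pi_z(w)=1/5+z/10+w/2$, $\mu_0=m_0=m_1=0$ and $\mu_1(z)=(1+z)t$. Use either binary outcomes or independent logistic errors. Between $t=0$ and $t=\varepsilon/\sqrt n$, both effects change by at least $t/10$. By the chain rule, the Kullback–Leibler divergence is at most $C\varepsilon^2$ under any sequential design. For small $\varepsilon$, Pinsker's inequality bounds total variation by $1/2$, so the risk is at least $c/\sqrt n$. ∎

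This lower bound also applies to the smaller design classes, and so covers $s\ge1/2$ in Theorem 1.

### A.5 A Mixture Inequality

Write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. I use the following standard facts. The distance $\operatorname{Hel}$ is a metric, bounds total variation, and cannot increase under a Markov kernel. Its square is jointly convex, subadditive over products, and at most the $\chi^2$ divergence.

**Lemma 2.** *Let $0<A\le h\le1$ and $|\rho|\le1/2$. Under $P_\rho$, signs $(\xi,\zeta)\in\{-1,1\}^2$ have probabilities $(1+\rho\xi\zeta)/4$. Given the signs, $O_1,\dots,O_N$ are independent on a three-point set, with probability vectors $f_i^\rho(\xi,\zeta)$. Define $P_0$ likewise, and let all entries be at least $1/20$. Suppose that:*

1. *Flipping $\xi$ changes $f_i^0$ by at most $Ch$, flipping $\zeta$ changes it by at most $CA$, and $|f_i^\rho-f_i^0|\le C|\rho|A$.*
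2. *For $i>N'$, where $N'\le N$, the vector $f_i^\rho=f_i^0$ depends only on $\zeta$.*
3. *Each single $O_i$ has the same marginal law under $P_\rho$ and $P_0$.*

*Then the laws of $(O_1,\dots,O_N)$ satisfy $\operatorname{Hel}^2(P_\rho,P_0)\le C\rho^2\alpha\beta$, where $\alpha=N'h^2$ and $\beta=NA^2$.*

*Proof.* Replacing $f^\rho$ by $f^0$, while keeping the sign law, costs at most $C\rho^2N'A^2\le C\rho^2\min\{\alpha,\beta\}$ in squared distance. To change the sign law, use
$$\operatorname{Hel}^2\Big(\tfrac{1+\rho}2F+\tfrac{1-\rho}2F',\ \tfrac12F+\tfrac12F'\Big)\le\rho^2\int\frac{(dF-dF')^2}{2(dF+dF')}\le\rho^2\operatorname{Hel}^2(F,F').$$
Conditioning on $\xi$ bounds this second cost by $C\rho^2\beta$. Conditioning on $\zeta$ instead bounds it by $C\rho^2\alpha$. Thus $\operatorname{Hel}^2\le C\rho^2\min\{\alpha,\beta\}$, which proves the lemma when $\max\{\alpha,\beta\}\ge1$.

Now suppose $\alpha,\beta<1$. Let $f_i^*=f_i^0(1,1)$ and $Q=\bigotimes_if_i^*$, so that $P_0\ge Q/4$. Put $u_i^\rho=f_i^\rho/f_i^*-1$, a function of $O_i$ with mean zero under $Q$. For $\mathcal S\subseteq\{1,\dots,N\}$, define
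$$\Delta_{\mathcal S}=\mathbb E_\rho\prod_{i\in\mathcal S}u_i^\rho-\mathbb E_0\prod_{i\in\mathcal S}u_i^0,$$
where the expectations are over the signs. These functions are orthogonal in $L^2(Q)$ and sum to $d(P_\rho-P_0)/dQ$. Hence
$$\operatorname{Hel}^2(P_\rho,P_0)\le4\sum_{\mathcal S}\|\Delta_{\mathcal S}\|^2_{L^2(Q)}.$$
By condition 3, $\Delta_{\mathcal S}=0$ if $|\mathcal S|\le1$. By condition 2, it also vanishes if $\mathcal S$ contains no index $i\le N'$.

For the remaining sets, split $u_i^\rho=v_i+b_i^\rho$, where $v_i=u_i^0(\xi,1)$. Then
$$|v_i|\le Ch\,\mathbf 1\{i\le N'\},\qquad |b_i^\rho|\le CA,\qquad |b_i^\rho-b_i^0|\le C|\rho|A.$$
Expand the products, and let $\mathcal T\subseteq\mathcal S$ index the $b$ factors. The term $\mathcal T=\emptyset$ cancels, because $\xi$ has the same law in both cases. Every other term contributes at most $|\rho|C^{|\mathcal S|}A^{|\mathcal T|}h^{|\mathcal S\setminus\mathcal T|}$, and vanishes unless all indices in $\mathcal S\setminus\mathcal T$ are at most $N'$.

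For each surviving term there are distinct $i,i'\in\mathcal S$ with $i\le N'$ and $i'\in\mathcal T$. If $\mathcal T\ne\mathcal S$, take $i\in\mathcal S\setminus\mathcal T$; otherwise take any $i\in\mathcal S$ with $i\le N'$. Put $e_l=h$ for $l\le N'$ and $e_l=A$ otherwise. Since $A\le h$ and there are at most $2^{|\mathcal S|}$ terms,
$$\|\Delta_{\mathcal S}\|^2\le\rho^2C^{|\mathcal S|}h^2A^2\sum_{\substack{i\ne i'\in\mathcal S\\ i\le N'}}\ \prod_{l\in\mathcal S\setminus\{i,i'\}}e_l^2.$$
The sum over $\mathcal S$ is at most $C\rho^2\alpha\beta\prod_l(1+Ce_l^2)\le C\rho^2\alpha\beta\,e^{C(\alpha+\beta)}$. ∎

### A.6 Hiding a Direct Effect

**Local shapes.** Let $a=1/10$ and $\Psi(t)=\int_0^t(1-|v|)_+\,dv$. Define
$$\chi(t)=\min\{1,(3-|t|)_+\},\qquad \kappa(t)=\frac{\Psi(t+a)-\Psi(t-a)}{2a}.$$
Let $\psi(t)$ be $\{\Psi(t+a)+\Psi(t-a)\}/2$ multiplied by a smooth cut-off, equal to one on $|t|\le7/2$ and zero on $|t|\ge9/2$. Both $\kappa$ and $\psi$ have Lipschitz derivatives. Direct substitution gives
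$$\psi(t+a)-\psi(t-a)=a\{\kappa(t+a)+\kappa(t-a)\}\qquad\text{for }|t|\le3.\tag{6}$$

For small $h$, let $j$ range over the integers with $jh\in[0.1,0.9]$. Write $\chi_j(p)=\chi(p/h-j)$, and likewise $\kappa_j$ and $\psi_j$. The function $\kappa$ is a symmetric local average of the hat function, whose translates reproduce linear functions. Therefore
$$\sum_jjh\,\kappa_j(p)=p\qquad\text{on }[0.15,0.85].\tag{7}$$

**Populations.** Take a shift $\theta\in[1/20,1/10]$ and signs $\xi_{0j},\xi_{1j},\zeta_j$. A person assigned $(z,w)$ has *position* $x=1/5+\theta z+w/2$ and take-up rate
$$p=\pi_z(w)=x+ah\sum_j\xi_{zj}\chi_j(x).\tag{8}$$
Since $\sum_j\chi_j\le5$, we have $|p-x|\le h/2$. At most two of the $\chi_j$ have non-zero slope at any point, so $\pi_z$ has slope in $[0.4,0.6]$. Assumption 1 thus holds for small $h$, and $p\in[0.15,0.85]$.

Set $\mu_0=m_0=0$, $\mu_1(z)=z\gamma_1$ and $m_1=K'$, where
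$$K=A\sum_j(\zeta_j\psi_j+\eta_j\kappa_j),\qquad A=\varepsilon h^{1+s},\quad|\eta_j|\le1,\quad0\le\gamma_1\le A.\tag{9}$$
Then $K(0)=K(1)=0$ and $|K'|\le C\varepsilon h^s$. The Lipschitz constant of $K'$ is at most $C\varepsilon h^{s-1}$. Combining these bounds gives $|K'(u)-K'(u')|\le C\varepsilon|u-u'|^s$. For a small fixed $\varepsilon$ we have $|K'|\le1/2$, and binary outcomes with these conditional means define a population in $\mathcal M_s$.

When $D=0$, the outcome is an uninformative fair sign. The data on a person thus reduce to $O=DY$, with
$$\Pr(O=0)=1-p,\qquad \Pr(O=\pm1)=(p\pm y)/2,\qquad y=K(p)+z\gamma_1p.\tag{10}$$
These probabilities exceed $1/20$ for small $h$.

**A comparison experiment.** Fix the assignments, $\theta$ and $\eta$. For each $j$, choose an arm $z_j$ and a number $\rho_j\in[-1/2,1/2]$. Draw $(\xi_{0j},\xi_{1j},\zeta_j)$ independently across $j$, with probabilities $(1+\rho_j\xi_{z_jj}\zeta_j)/8$. Let $Q_\rho$ be the law of the data generated by (8) and (10), with $y$ replaced by
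$$y=A\sum_j\{\zeta_j\psi_j(p)+\eta_j\kappa_j(p)\}-aA\sum_{j:\,z_j=z}\rho_j\kappa_j(p).\tag{11}$$
Let $N_{zj}$ count the people in arm $z$ whose position lies in the window $|x/h-j|<5$.

**Lemma 3.** $\displaystyle\operatorname{Hel}^2(Q_\rho,Q_0)\le Ch^2A^2\sum_j\rho_j^2\,N_{z_jj}(N_{0j}+N_{1j}).$

*Proof.* Switch on the $\rho_j$ in ten steps, one residue class modulo 10 at a time. By the triangle inequality it suffices to bound one step.

Condition on every sign except the pairs $(\xi_{z_jj},\zeta_j)$ in the current class. The conditioning signs have the same law before and after the step, and are independent of those pairs. Pair $j$ and the number $\rho_j$ affect only people in window $j$, and the windows of a class are disjoint. The conditional law is therefore a product over windows.

Apply Lemma 2 in window $j$, listing first the $N'=N_{z_jj}$ people in arm $z_j$. Conditions 1 and 2 follow from (8) and (11). For condition 3, the probabilities are affine in $(p,y)$, and the marginal laws of $\xi=\xi_{z_jj}$ and $\zeta_j$ do not change. Since $\mathbb E[\zeta_j\mid\xi]=\rho_j\xi$, the only possible change is to the mean of $y$ in arm $z_j$. That change is
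$$A\rho_j\,\mathbb E_\xi\big[\xi\psi_j(p)-a\kappa_j(p)\big].$$
It is zero in each of three cases, with $t=x/h-j$:

- If $|t|\le2$, then $\chi_j(x)=1$ and (6) applies.
- If $2<|t|<3$, both possible values of $p/h-j$ have the same sign and modulus in $[3/2,7/2]$. There $\psi$ is constant and $\kappa=0$.
- If $|t|\ge3$, then $p$ does not depend on $\xi$, and $\kappa_j(p)=0$.

Subadditivity and convexity complete the proof. ∎

**From testing to estimation.** Appendices A.7 and A.8 construct, for every design in the relevant class, two priors on the populations above. The first has $\gamma_1=0$ and the second has $\gamma_1=\gamma$. Their data laws satisfy $\operatorname{Hel}\le1/4$, and
$$\gamma\le A,\qquad\sqrt n\,\gamma\to\infty,\qquad n\gamma^2A^2\to0.\tag{12}$$
I now show that this implies a risk of at least $c\gamma$.

Given a design, append $n$ independently assigned people with a fair-coin treatment and $W\sim\nu$. They estimate the ATE with error $O(n^{-1/2})$. The enlarged design remains in its class, so take the priors belonging to it; doubling $n$ changes only constants.

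By (1), both the ADE and $\text{ATE}-\text{AIE}$ equal zero under the first prior and are at least $0.15\gamma$ under the second. When total variation is at most $1/2$, any estimator of either quantity errs by at least $0.075\gamma$ with probability at least $1/4$ under one prior. The risk for the ADE or the AIE is therefore at least $c\gamma-Cn^{-1/2}$, which has order $\gamma$.

**Additive errors.** Let $f$ be the standard logistic density. It satisfies $|f'|\le f$, $|f''|\le f$ and $f(v-t)\le e^{|t|}f(v)$. Given $U_i=u$, let $U_{0,i}$ have density $f$, and let $U_{1,i}$ have density $f-K'(u)f'$, whose mean is $K'(u)$. The resulting population lies in $\mathcal M_s$. The density of $(D=1,Y=v)$ is
$$pf(v-z\gamma_1)-K(p)f'(v-z\gamma_1)=pf(v)-yf'(v)+O(\gamma A)f(v),$$
with $y$ as in (10).

The leading term is at least $f/10$. It is exactly what results from replacing each binary outcome $\pm1$ by a draw from $f\mp f'$, a replacement that is also exact when $D=0$. The remainder costs $O(n\gamma^2A^2)=o(1)$ in squared Hellinger distance. So the two priors have total variation below $1/2$ with additive errors too, and the same bound follows.

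### A.7 The Lower Bound for Independent Assignment

*Proof of the lower bound in Theorem 1, for $s<1/2$.*

Take $h=n^{-2/(5+2s)}$ and $\gamma=aA/2$, so that (12) holds. Write $\bar N_{zj}=\mathbb EN_{zj}$.

Two positions share at most ten windows, and share none unless they are within $10h$. For fixed subsidies in opposite arms and a uniform $\theta$, this has probability at most $400h$. Averaging over $\theta$ shows that some fixed $\theta$ satisfies
$$\sum_j\bar N_{0j}\bar N_{1j}\le Cn^2h.$$
Fix that $\theta$, and let $z_j$ be an arm with the smaller $\bar N_{zj}$. Independence of the assignments gives
$$\mathbb E\sum_jN_{z_jj}(N_{0j}+N_{1j})\le\sum_j\big(2\bar N_{0j}\bar N_{1j}+\bar N_{z_jj}\big)\le Cn^2h+10n\le Cn^2h.\tag{13}$$

Under the first prior, all signs are independent and fair, $\gamma_1=0$, and $K=A\sum_j\zeta_j\psi_j$. Under the second, the signs have correlations $\rho_j=(-1)^{z_j}jh/2$, $\gamma_1=\gamma$, and
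$$K=A\sum_j\zeta_j\psi_j-\gamma\sum_{j:\,z_j=0}jh\,\kappa_j.$$
Both have the form (9).

Under the second prior, the quantity $y-A\sum_j\zeta_j\psi_j(p)$ equals $-\gamma\sum_{z_j=0}jh\,\kappa_j(p)$ in arm 0. By (7), it equals $\gamma\sum_{z_j=1}jh\,\kappa_j(p)$ in arm 1. These agree with (11) at $\eta=0$. Given the assignments, the two data laws are therefore $Q_0$ and $Q_\rho$. Lemma 3 and (13) give
$$\operatorname{Hel}^2\le Ch^2A^2\cdot n^2h=C\varepsilon^2n^2h^{5+2s}=C\varepsilon^2.$$
Choose $\varepsilon$ small. Appendix A.6 then gives a risk of at least $c\gamma\asymp n^{-(2+2s)/(5+2s)}$. ∎

### A.8 The Lower Bound for One Wave

*Proof of Theorem 3.*

The priors may now depend on the law of the design, but not on the realised menu. Take $s=0$, so $A=\varepsilon h$ with $\varepsilon$ fixed. Let $h$ be a power of two in $[n^{-0.45},n^{-0.35}]$, chosen below. Put $\gamma=b\sqrt{\log n/n}$ for a small constant $b$. Then (12) holds.

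Under both priors, draw $\theta$ uniformly, and draw the $\eta_j$ in (9) independently from the density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Its square root is Lipschitz, so a shift by $t$ costs at most $Ct^2$ in squared Hellinger distance. The first prior has independent fair signs and $\gamma_1=0$. The second has $\gamma_1=\gamma$, with $z_j=1$ and $\rho_j=-\gamma jh/(aA)$ for all $j$. These correlations tend to zero uniformly.

Condition on $\theta$ and the assignments. Let $\mathcal H=\{j:N_{1j}h^2>1\}$. I pass from the second data law to the first in three steps, measuring costs in squared Hellinger distance.

1. For $j\in\mathcal H$, substitute $\eta_j'=\eta_j+\gamma jh/A$. By (7), this absorbs the term $\gamma\sum_{j\in\mathcal H}jh\,\kappa_j(p)$ in arm 1, and introduces its negative in arm 0. Then give $\eta_j'$ and the signs with $j\in\mathcal H$ the law that $\eta_j$ and those signs have under the first prior. The cost is at most $C|\mathcal H|\gamma^2/h^2$.

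2. Delete the new term in arm 0. It has size at most $\gamma$, so the cost is at most $C\gamma^2\sum_{j\in\mathcal H}N_{0j}\le C\gamma^2h^2\sum_jN_{0j}N_{1j}$.

3. Given $\eta$, the remaining law is $Q_\rho$ with $\rho_j$ set to zero on $\mathcal H$. By Lemma 3, moving to $Q_0$ costs at most $C\gamma^2h^2\sum_{j\notin\mathcal H}N_{1j}(N_{0j}+N_{1j})$.

Averaging over $\theta$ and the assignments gives
$$\operatorname{Hel}^2\le C\gamma^2\Big(\mathbb EF_h+h^2\,\mathbb E\sum_jN_{0j}N_{1j}\Big),\qquad F_h=\sum_j\min\{h^{-2},\ N_{1j}^2h^2\}.\tag{14}$$
The uniform shift bounds the second term in brackets by $Cn^2h^3\le Cn^{0.95}$, as in Appendix A.7.

It remains to choose $h$. For person $i$ in arm 1, let $n_i(h)$ count the arm 1 positions in the dyadic cell $[lh,(l+1)h)$ containing that person's position. Put $I_i(h)=n_i(h)h^2$. Each window is covered by ten cells, and each cell meets at most ten windows. Thus
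$$F_h\le C\sum_i\min\{I_i(h),\ 1/I_i(h)\}.$$
Dyadic cells are nested, so doubling $h$ at least quadruples $I_i(h)$. For each person, the minimum above therefore sums to at most $8/3$ over all dyadic $h$. It follows that $\sum_hF_h\le Cn$ for every realisation.

There are at least $c\log n$ admissible values of $h$, so one of them has $\mathbb EF_h\le Cn/\log n$. This choice depends only on the law of the design. With it, (14) gives $\operatorname{Hel}^2\le Cb^2$. Choose $b$ small and apply Appendix A.6. ∎
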